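# On the Optimal Rate of Locally Repairable Codes: Disjoint Groups at High Rate and a Conditional Cost of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest asymptotic rate of locally repairable codes (LRCs) over $\mathbb F_q$ with relative minimum distance $\delta$ and locality $n-1$ is not known. It is shown that whenever this rate exceeds $\frac{2n-3}{2n-1}(1-\delta)$, it *equals* the largest rate of LRCs with disjoint repair groups. The condition holds for all small $\delta$ over every field, and for every fixed $\delta<1$ over all large fields. When $q\le3$ and $\delta$ is small, the recovery functions can also be taken to be parity checks. A second result applies at every distance: if the Gilbert–Varshamov bound for ordinary codes is tight at $\delta$, then every fixed locality incurs a positive loss of rate. For binary codes this loss lies, up to a factor of order $n$, between $(1-2\delta)^{2n}$ and $(1-2\delta)^n$.

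## I. Introduction

Throughout, $F=\mathbb F_q$, $n\ge2$, and $[N]=\{1,\dots,N\}$. An $(N,M,d)$ code is a subset $C\subseteq F^N$ of size $M$ and minimum distance $d$. Its projection onto $V\subseteq[N]$ is written $(C)_V$. Entropies are taken to base $q$, and $\mathsf H_q$ is the $q$-ary entropy function.

The code $C$ is an *LRC with locality $n-1$* if it has a list of *repair groups* $(\mathcal R_j)_{j\in[N]}$ with the following properties: $j\in\mathcal R_j$, $|\mathcal R_j|\le n$, and entry $j$ of every codeword is a function $\varphi_j$ of its entries on $\mathcal R_j^*=\mathcal R_j\setminus\{j\}$. The code is *linearly recoverable* if all the $\varphi_j$ can be taken to be linear. We call the list *regular* if all its groups have size exactly $n$ and any two of them are equal or disjoint.

For a sequence of $(N_i,M_i,d_i)$ codes with $N_i\to\infty$, the rate is $\limsup(\log_qM_i)/N_i$ and the relative minimum distance (r.m.d.) is $\liminf d_i/N_i$. We assume $0<\delta<(q-1)/q$ unless stated otherwise, and we consider the following suprema of rates over sequences with r.m.d. at least $\delta$:

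- $R_{\rm opt}(\delta)$, over all codes;
- $R(\delta,n)$, over LRCs with locality $n-1$;
- $R_{\rm reg}(\delta,n)$, over LRCs with a regular list;
- $R_{\rm par}(\delta,n)$, over subcodes of Cartesian powers of the $[n,n-1,2]$ parity code $\mathcal P$.

LRCs were introduced in [10], [17], where it was shown that $R(\delta,n)\le\frac{n-1}n(1-\delta)$. Bounds that depend on $q$ were obtained in [2], [7], [24], and recent finite-length bounds appear in [12], [13]. In the other direction, there is the Gilbert–Varshamov-type bound of [7], [22]:

$$R_{\rm par}(\delta,n)\ge R_0(\delta,n)=\frac{n-1}{n}-\inf_{0<z\le1}\Big\{\frac1n\log_qW_{\mathcal P}(z)-\delta\log_qz\Big\},\tag{1}$$

where $W_{\mathcal P}(z)=\frac1q\big((1+(q-1)z)^n+(q-1)(1-z)^n\big)$. This bound is attained by linear codes.

Our starting point is the work of Roth [19]. His main upper bounds assume that the repair groups are disjoint and that recovery is linear, and he obtains weaker bounds when the groups may overlap. This raises the question of whether the two assumptions lower the optimal rate itself.

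Disjointness is known to be forced for certain codes that meet the Singleton-type bound with equality [8], [10]. It is also known to be without loss of optimality for some binary codes of small fixed distance [11]. Those results rely on knowing the optimal dimension. At a fixed $\delta>0$ the optimum is unknown, yet the question can still be answered in a range of distances. Let

$$\rho=\frac{2n-3}{2n-1},\qquad\rho'=\max\Big\{\rho,\ \frac1n\log_q(q^{n-1}-1)\Big\}.$$

Both numbers are smaller than $(n-1)/n$.

**Theorem 1.**

(i) For every $q$,
$$R(\delta,n)\le\max\{R_{\rm reg}(\delta,n),\ \rho\,(1-\delta)\}.$$
The same holds if both suprema are restricted to linearly recoverable codes, or both to linear codes.

(ii) For $q\in\{2,3\}$,
$$R(\delta,n)\le\max\{R_{\rm par}(\delta,n),\ \rho'(1-\delta)\}.$$

It follows that $R(\delta,n)=R_{\rm reg}(\delta,n)$ whenever $R(\delta,n)>\rho(1-\delta)$. We will see that if $R_0(\delta_0,n)\ge\rho(1-\delta_0)$, then equality holds for all $\delta\le\delta_0$ in each of the three classes. Such a $\delta_0>0$ always exists, and it can be taken to tend to $1$ as $q\to\infty$ with $n$ fixed. Table I lists some values, each with a $z$ that certifies it in (1).

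**Table I.** Distances up to which disjoint repair groups are optimal.

| $(q,n)$ | $(2,3)$ | $(2,4)$ | $(16,3)$ | $(256,3)$ | $(256,4)$ | $(2^{16},3)$ |
|---|---|---|---|---|---|---|
| $\delta_0$ | 0.019 | 0.008 | 0.10 | 0.30 | 0.15 | 0.70 |
| $z$ | 1/10 | 1/20 | 1/20 | 1/60 | 1/125 | 1/1200 |

Likewise, for $q\le3$ and all small $\delta$ we get $R(\delta,n)=R_{\rm par}(\delta,n)$, so neither assumption of [19] loses any rate.

Our second result concerns larger distances. The bounds of [7] and [19] are expressed through optimal rates of codes without locality, but they need not show that locality costs anything. For example, take $q=2$ and suppose that the Gilbert–Varshamov bound is tight, so that $R_{\rm opt}(\delta)=1-\mathsf H_2(\delta)$. The bound of [7] then reduces to $R_{\rm opt}(\delta)$ for all $\delta\ge1-2^{-1/n}$.

Let $\theta=1-q\delta/(q-1)$ and

$$\Delta(\xi)=\frac1n\Big(1-\mathsf H_q\Big(\frac{q-1}q(1-\xi)\Big)\Big).$$

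This quantity is positive for $0<\xi\le1$.

**Theorem 2.** Let $\varepsilon=R_{\rm opt}(\delta)-1+\mathsf H_q(\delta)$ and $b=\log_q\frac{(q-1)(1-\delta)}\delta$. Then

$$R(\delta,n)\le1-\mathsf H_q(\delta)-\Delta(\xi)+\varepsilon+b\sqrt{\tfrac12\varepsilon\ln q},$$

where

$$\xi=\frac{\theta}{1+\frac q2\big((1+2\delta/\theta)^{n-1}-1\big)}.\tag{2}$$

For $q=2$ this is $\xi=\theta^n$. For linearly recoverable LRCs one may take $\xi=\theta^n$ for every $q$. For linear LRCs, $R_{\rm opt}$ may be replaced by its counterpart for linear codes.

Thus, at every distance, either locality strictly lowers the optimal rate or the Gilbert–Varshamov bound is not tight. If that bound is tight at $\delta$ for $q=2$, then

$$\frac{(1-2\delta)^{2n}}{2n\ln2}\ \le\ R_{\rm opt}(\delta)-R(\delta,n)\ \le\ \frac{(1-2\delta)^n}{n\ln2}.\tag{3}$$

**Remark 1.** These results fall short of determining $R(\delta,n)$. We do not prove $R=R_{\rm reg}$ for all $\delta$, and over small fields the proved range is short. Theorem 2 is informative only when $\varepsilon$ is small. For $q=2$ it is a long-standing conjecture that $\varepsilon=0$, and the known upper bounds [3], [16], [20] are far from establishing it. For squares $q\ge49$ one has $\varepsilon>0$ on an interval [23].

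Section II relates the tightness of Gilbert–Varshamov-type bounds to equivocation on a noisy channel. Section III contains the reduction to regular lists. The two theorems are proved in Section IV, and Section V treats the case $q=2$, $n=3$.

## II. Packing and equivocation tools

Let $\mathcal C$ be a linear $[m,k]$ code over $F$ with no identically zero coordinate, and let $W_{\mathcal C}$ be its weight enumerator. We will use $\mathcal C=F$ and $\mathcal C=\mathcal P$. For $N=m\ell$, put $A=\mathcal C^\ell$.

Let $M_{\mathcal C}(N,d)$ be the largest size of a subcode of $A$ with minimum distance at least $d$, and let $R_{\mathcal C}(\delta)$ be the corresponding supremum of rates. For $C\subseteq A$, let $\mathcal N(C)$ be the set of words of $A$ at distance less than $d$ from some word of $C$.

The next lemma is known for independent sets in vertex-transitive graphs [25]. Its proof is the Bassalygo–Elias averaging argument, applied to an optimal code.

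**Lemma 3.** If $C\subseteq A$ is nonempty and has minimum distance at least $d$, then

$$\frac{|\mathcal N(C)|}{|C|}\ge\frac{|A|}{M_{\mathcal C}(N,d)}.$$

If $C$ is linear, then $M_{\mathcal C}(N,d)$ may be taken over linear codes only.

*Proof.* Let $C^*$ be a code of size $M_{\mathcal C}(N,d)$. For every $y\in A$, the disjoint union of $C$ and $(y+C^*)\setminus\mathcal N(C)$ has minimum distance at least $d$. The optimality of $C^*$ therefore gives $|C|\le|(y+C^*)\cap\mathcal N(C)|$. The average of the right-hand side over $y$ is $|C^*|\,|\mathcal N(C)|/|A|$, which proves the first claim.

If $C$ is linear, extend it to a maximal linear code $C\oplus D\subseteq A$ of minimum distance at least $d$. By maximality, $D+\mathcal N(C)=A$. Hence $|C\oplus D|\ge|C|\,|A|/|\mathcal N(C)|$. ∎

Write $\mathsf w$ for Hamming weight. Choose $z\in(0,1)$ so that the distribution $\mu(e)=z^{\mathsf w(e)}/W_{\mathcal C}(z)$ on $\mathcal C$ has mean weight $\delta m$. This is possible because the mean increases continuously from $0$ to $m(q-1)/q$. Put

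$$b=-\log_qz,\qquad h=b\delta+\frac1m\log_qW_{\mathcal C}(z),\qquad\varepsilon=R_{\mathcal C}(\delta)-\Big(\frac km-h\Big).$$

Let $E\in A$ consist of $\ell$ independent blocks distributed as $\mu$. Then $H(E)=Nh$, and

$$\Pr\{E=e\}\ge q^{-Nh}\quad\text{for all } e\in A\text{ with }\mathsf w(e)\le\delta N.\tag{4}$$

By (4), a ball of radius $\delta N$ in $A$ has at most $q^{Nh}$ words. Hence $\varepsilon\ge0$, by the Gilbert–Varshamov argument.

For $\mathcal C=F$, the variable $E$ is the noise of the $q$-ary symmetric channel with error probability $\delta$. In that case $h=\mathsf H_q(\delta)$, and $b$ and $\varepsilon$ are as in Theorem 2. For $\mathcal C=\mathcal P$, our $z$ attains the infimum in (1), since the minimand is convex in $\log z$. In that case $k/m-h=R_0(\delta,n)$.

For a code $C\subseteq A$, let $X$ be uniform on $C$ and independent of $E$, and let $Y=X+E$. Then

$$H(X\mid Y)=\log_q|C|+Nh-H(Y).\tag{5}$$

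**Proposition 4.** Every sequence of subcodes of powers of $\mathcal C$ with r.m.d. at least $\delta$ satisfies

$$\limsup\frac{H(X\mid Y)}N\le\varepsilon+b\sqrt{\tfrac12m\varepsilon\ln q}.$$

For linear codes, $\varepsilon$ may be defined through linear codes only.

*Proof.* Let $C$ be a code in the sequence, and let $d$ be the smaller of its minimum distance and $\lceil\delta N\rceil$. Then $d/N\to\delta$ and $d-1<\delta N$. Fix $\eta>b\sqrt{m\varepsilon(\ln q)/2}$.

Define $f(y)=-\log_q\Pr\{Y=y\}$ on $A$. We use the Lipschitz property of $f$, as in [18]. Changing one block of $y$ changes each $\Pr\{E=y-x\}$ by a factor of at most $z^{-m}$, so it changes $f$ by at most $mb$.

The function $g(x)=\mathbb E\,f(x+E)$ is nonnegative, and its mean over $C$ is $H(Y)\le N$. By Markov's inequality, the set

$$C_0=\{x\in C: g(x)\le H(Y)+1\}$$

has size at least $|C|/(N+1)$. If $C$ is linear, then $g$ is constant on $C$ and $C_0=C$.

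Let $U=\{y\in A: f(y)\le H(Y)+1+\eta N\}$, so that $|U|\le q^{H(Y)+1+\eta N}$. The bounded differences inequality [15] states that a function of $\ell$ independent variables, each of which can change it by at most $c$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(\ell c^2))$. For $x\in C_0$ it gives

$$\Pr\{x+E\notin U\}\le\exp\big(-2\eta^2N/(mb^2)\big).$$

By (4), at most $q^{Nh}\exp(-2\eta^2N/(mb^2))$ words at distance less than $d$ from $x$ lie outside $U$. Applying Lemma 3 to $C_0$, we obtain

$$q^{N(h-\varepsilon)-o(N)}\le\frac{|\mathcal N(C_0)|}{|C_0|}\le\frac{(N+1)\,q^{H(Y)+1+\eta N}}{|C|}+q^{Nh}\exp\Big(-\frac{2\eta^2N}{mb^2}\Big).$$

By the choice of $\eta$, the last term is exponentially smaller than the left-hand side. Taking logarithms and using (5) yields $H(X\mid Y)\le(\varepsilon+\eta)N+o(N)$. It remains to let $\eta$ decrease to its lower limit. ∎

**Corollary 5.** We have $R_{\mathcal C}(\delta)=k/m-h$ if and only if $H(X\mid Y)=o(N)$ for every sequence of subcodes of powers of $\mathcal C$ with r.m.d. at least $\delta$. The same equivalence holds within linear codes.

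*Proof.* One direction is Proposition 4 with $\varepsilon=0$. The other follows from (5) and $H(Y)\le Nk/m$. ∎

**Remark 2.** For $\mathcal C=\mathcal P$, the corollary characterizes when $R_{\rm par}(\delta,n)=R_0(\delta,n)$. For $\mathcal C=\mathbb F_2$, Alrabiah and Guruswami [3] observed that if all linear codes of r.m.d. $\delta$ were decodable up to noise level $\delta$, then the Gilbert–Varshamov bound would be tight for linear codes. Corollary 5 provides a converse, with decodability measured by equivocation. ∎

## III. Reduction to regular lists

Fix $\sigma\ge\rho$. A nonempty set $V$ of at most $2n-1$ coordinates is *thin* for a code $C$ if $|(C)_V|\le q^{\sigma|V|}$. The constant $\rho$ is the rate of the code defined by two parity checks of size $n$ that share one coordinate.

**Lemma 6.** If an LRC has no thin set, then each of its lists of repair groups is regular.

*Proof.* We have $|(C)_{\mathcal R_j}|\le q^{|\mathcal R_j|-1}$. Since $1-1/(n-1)\le\rho$, a group of size less than $n$ would be thin. Hence all groups have size $n$.

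We next show that

$$\mathcal R_i\cap\mathcal R_j\ne\emptyset\ \Longrightarrow\ i\in\mathcal R_j.\tag{6}$$

Suppose that the groups intersect and $i\notin\mathcal R_j$. The set $V=\mathcal R_i\cup\mathcal R_j$ has size at most $2n-1$. The entries on $V\setminus\{i,j\}$ determine entry $j$, and then entry $i$. Hence $|(C)_V|\le q^{|V|-2}\le q^{\rho|V|}$, so $V$ is thin, a contradiction.

Now suppose that $\mathcal R_i$ meets $\mathcal R_j$, and let $s\in\mathcal R_i$. Then $\mathcal R_i$ also meets $\mathcal R_s$. By (6), the coordinate $i$ lies in both $\mathcal R_s$ and $\mathcal R_j$, and another application of (6) gives $s\in\mathcal R_j$. Thus $\mathcal R_i\subseteq\mathcal R_j$, and the two groups are equal. ∎

The following procedure adapts the shortening method of [7] so that only thin sets are removed.

**Lemma 7.** Let $C$ be an $(N,M,d)$ LRC with $M\ge2$ and list $(\mathcal R_j)$. There are a set $S\subseteq[N]$ with $|S|\le N-d+2n$, and a code $C'$ obtained by shortening $C$ on $S$, such that

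$$|C'|\ge Mq^{-\sigma|S|}.$$

Moreover, either $|C'|=1$, or $C'$ has no thin set and $(\mathcal R_j)_{j\notin S}$ is a regular list for $C'$. In the latter case, $C'$ is linear or linearly recoverable if $C$ is.

*Proof.* While the current code has at least two words and a thin set $V$, keep the words that have the most frequent pattern on $V$, and delete $V$. For a linear code, choose the zero pattern. Each step divides the size by at most $q^{\sigma|V|}$. Before each step, at least $d$ coordinates remain, which gives the bound on $|S|$.

Suppose the procedure ends with $|C'|\ge2$, so that no thin set remains. The sets $\mathcal R_j\setminus S$, for $j\notin S$, are repair groups of $C'$. By Lemma 6 they form a regular list. In particular each has size $n$, so $\mathcal R_j\setminus S=\mathcal R_j$. The recovery functions of the remaining coordinates are therefore unchanged. ∎

Shortening raises the r.m.d., and we restore it by a standard puncturing step.

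**Lemma 8.** The function $\delta\mapsto R_{\rm reg}(\delta,n)/(1-\delta)$ is nonincreasing on $(0,1)$, in each of the three classes of Theorem 1(i). The same holds for $R_{\rm par}$.

*Proof.* Let $\delta<\delta'<1$, and take a sequence of rate $R$ and r.m.d. at least $\delta'$. From each code, delete whole groups that make up a fraction tending to $t=(\delta'-\delta)/(1-\delta)$ of the coordinates. Since $t<\delta'$, the sizes of the codes are eventually unchanged. The new sequence is in the same class. Its r.m.d. is at least $(\delta'-t)/(1-t)=\delta$, and its rate is $R/(1-t)=R(1-\delta)/(1-\delta')$. ∎

**Lemma 9.** Let $q\le3$, and let $D\subseteq F^n$ have size $q^{n-1}$ and minimum distance at least $2$. Then $D$ is mapped onto $\mathcal P$ by a translation followed by nonzero scalings of the coordinates.

*Proof.* The code $D$ is the graph of a function $\varphi:F^{n-1}\to F$ that is bijective in each argument. For $q\le3$, every permutation of $F$ is affine. Hence $\varphi$ is a polynomial of degree at most one in each variable.

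The coefficient of a variable $x_i$ in $\varphi$ is a polynomial of the same kind in the other variables, and it vanishes nowhere. An affine function of one variable with no zero is constant, so this coefficient is constant along every axis-parallel line. It is therefore a nonzero constant. Thus $\varphi$ is affine with nonzero coefficients, and the claim follows. ∎

## IV. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For part (i), put $\sigma=\rho$ and $R^*=R_{\rm reg}(\delta,n)$, taken in the relevant class. For part (ii), put $\sigma=\rho'$ and $R^*=R_{\rm par}(\delta,n)$.

Take a sequence of $(N_i,M_i,d_i)$ LRCs with rate $R$ and r.m.d. at least $\delta$. Lemma 7 gives sets $S_i$ and codes $C_i'$. After passing to a subsequence, we may assume that the rates converge to $R$ and that $|S_i|/N_i\to\tau\in[0,1-\delta]$. We claim that

$$R\le\tau\sigma+(1-\delta-\tau)\frac{R^*}{1-\delta}.\tag{7}$$

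The right-hand side is affine in $\tau$, and its values at $\tau=0$ and $\tau=1-\delta$ are $R^*$ and $\sigma(1-\delta)$. So (7) implies the theorem.

By Lemma 7,

$$R\le\tau\sigma+\liminf\frac{\log_q|C_i'|}{N_i}.$$

If $|C'_i|=1$ infinitely often, then the last term is zero and (7) holds. The same is true if $\tau=1-\delta$, by the Singleton bound $\log_q|C_i'|\le N_i-|S_i|-d_i+1$.

In the remaining case, the codes $C_i'$ eventually have regular lists, and their r.m.d. is at least $\delta'=\delta/(1-\tau)<1$. In part (i) they belong to the class under consideration.

In part (ii), no group of $C_i'$ is thin. The projection on each group therefore has more than $q^{n-1}-1$ words, and hence exactly $q^{n-1}$. It also has minimum distance at least $2$, since every coordinate of the group is recoverable from the others. By Lemma 9, $C_i'$ is isometric to a subcode of a power of $\mathcal P$.

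In both parts, Lemma 8 now gives

$$\limsup\frac{\log_q|C_i'|}{N_i}\le(1-\tau)(1-\delta')\frac{R^*}{1-\delta}=(1-\delta-\tau)\frac{R^*}{1-\delta}.$$

This proves (7). ∎

The proof also describes the optimal codes.

**Corollary 10.** Suppose that $R(\delta,n)>\rho(1-\delta)$. Consider LRCs of r.m.d. at least $\delta$ whose rates converge to $R(\delta,n)$, with arbitrary lists of repair groups. Then there are sets $S_i$ of size $o(N_i)$ such that the groups $\mathcal R_j$, $j\notin S_i$, have size $n$ and partition the complement of $S_i$.

*Proof.* Here $R=R^*>\rho(1-\delta)$, so (7) forces $\tau=0$ along every subsequence on which $|S_i|/N_i$ converges. It follows that $|C_i'|\ge2$ for large $i$, and Lemma 7 applies. ∎

**Remark 3 (the range of equality).** If $R_0(\delta_0,n)\ge\rho(1-\delta_0)$, then (1) and Lemma 8 give $R_{\rm reg}(\delta,n)\ge\rho(1-\delta)$ for all $\delta\le\delta_0$. The same reasoning applies to $R_{\rm par}$ and $\rho'$. A positive $\delta_0$ exists because $R_0(\delta,n)\to(n-1)/n$ as $\delta\to0$.

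For large fields, take $z=q^{-(n-1)/n}$ in (1). Then $W_{\mathcal P}(z)\le1+(1+qz)^n/q\le1+2^n$. Since $\frac{n-1}n-\rho=\frac1{n(2n-1)}$, equality holds whenever

$$1-\delta\ge(2n-1)\log_q(2^n+1).$$

When $q$ is a square and $n$ divides $\sqrt q+1$, the linear LRCs of [4] attain the rate $\frac{n-1}n(1-\delta-\gamma)$ with $\gamma=(\sqrt q+n-1)/(q-1)$. Equality then holds whenever $1-\delta>(n-1)(2n-1)\gamma$. ∎

For Theorem 2 we take $\mathcal C=F$ in Section II, and we need an upper bound on $H(Y)$. For parity checks, the next lemma is Gallager's entropy argument [9]. For binary codes with arbitrary recovery, Mazumdar [14] proved a weaker converse of this kind and conjectured the value $\Delta(\theta^n)$. We handle arbitrary recovery by inverting the channel, a standard way to construct unbiased estimators.

**Lemma 11.** For an LRC with locality $n-1$, we have $H(Y)\le N(1-\Delta(\xi))$, with $\xi$ as in (2). For a linearly recoverable LRC, one may take $\xi=\theta^n$.

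*Proof.* Say that a random element of $F$ has *parameter* $\alpha$ if it is zero with probability $\alpha$ and uniform on $F$ otherwise. Its entropy is $1-n\Delta(\alpha)$, which decreases in $\alpha$. Parameters multiply under sums of independent variables and are unchanged by nonzero scaling. Each entry of $E$ has parameter $\theta$.

Choose coordinates $j_1,j_2,\dots$, each outside the groups of its predecessors, until their groups cover $[N]$. At least $N/n$ coordinates are chosen. Order $[N]$ by listing, for $t=1,2,\dots$, the new elements of $\mathcal R^*_{j_t}$ and then $j_t$. By the chain rule, it suffices to prove that for every $j$,

$$H(Y_j\mid Y_{\mathcal R_j^*})\le1-n\Delta(\xi).\tag{8}$$

If $\varphi_j$ is linear, then $Y_j-\varphi_j(Y_{\mathcal R_j^*})=E_j-\varphi_j(E_{\mathcal R_j^*})$. This variable has parameter at least $\theta^n$, which gives (8).

For general $\varphi_j$, let $s=|\mathcal R_j^*|\le n-1$. The channel matrix is $T=\theta I+(1-\theta)J/q$, where $J$ is the all-one matrix. Its inverse is $T^{-1}=\theta^{-1}(I-(1-\theta)J/q)$. Each row of $T^{-1}$ has sum $1$ and absolute sum $\Lambda=1+2\delta/\theta$. Hence each row of $G=(T^{-1})^{\otimes s}$ has sum $1$, and its negative entries have total absolute value at most $\nu=(\Lambda^{n-1}-1)/2$.

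For $a\in F$ and $y\in F^s$, define

$$p_a(y)=\frac1{1+q\nu}\Big(\nu+\sum_{x:\,\varphi_j(x)=a}G_{y,x}\Big).$$

These numbers are nonnegative and sum to $1$ over $a$. Draw $Z\in F$ from the distribution $(p_a(Y_{\mathcal R_j^*}))_a$, using fresh randomness. Since $T^{\otimes s}G=I$,

$$\Pr\{Z=a\mid X\}=\frac{\nu+\mathbf 1[X_j=a]}{1+q\nu}.$$

Thus $X_j-Z$ has parameter $1/(1+q\nu)$, and it is independent of $E_j$. Therefore $Y_j-Z$ has parameter $\theta/(1+q\nu)=\xi$. Finally,

$$H(Y_j\mid Y_{\mathcal R_j^*})=H(Y_j\mid Y_{\mathcal R_j^*},Z)\le H(Y_j-Z),$$

which proves (8). ∎

*Proof of Theorem 2.* By (5) and Lemma 11,

$$\frac{\log_q|C|}N\le1-\mathsf H_q(\delta)-\Delta(\xi)+\frac{H(X\mid Y)}N.$$

Now apply Proposition 4 with $m=1$. For $q=2$ we have $\Lambda=1/\theta$, so $\xi=\theta^n$. ∎

The left inequality in (3) follows from Theorem 2 and $1-\mathsf H_2((1-x)/2)\ge x^2/(2\ln2)$. For the right inequality, take $z=\delta/(1-\delta)$ in (1). This gives

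$$R_0(\delta,n)\ge1-\mathsf H_2(\delta)-\frac1n\log_2(1+\theta^n).$$

**Remark 4 (low-density parity-check codes).** Let a binary linear $[N,K]$ code have $N-K$ independent parity checks, each of weight at most $n$. Then

$$H(Y)\le K+(N-K)\,\mathsf H_2\big((1-\theta^n)/2\big).$$

If the Gilbert–Varshamov bound is tight for binary linear codes at $\delta$, then Proposition 4 and (5) bound the rate of any such sequence with r.m.d. at least $\delta$ by

$$1-\frac{\mathsf H_2(\delta)}{\mathsf H_2\big((1-(1-2\delta)^n)/2\big)}.$$

This is strictly less than $1-\mathsf H_2(\delta)$. The unconditional bound of [6] is the same expression with $\delta/2$ in place of $\delta$; see [5], [21] for later unconditional bounds. ∎

## V. The case $q=2$ and $n=3$

As observed in [19], subcodes of powers of the binary $[3,2,2]$ code are concatenated quaternary codes. Any two distinct words of the inner code are at distance exactly $2$. Writing $R_{{\rm opt};4}$ for the optimal rate of ordinary quaternary codes, we therefore have

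$$R_{\rm par}(\delta,3)=\tfrac23R_{{\rm opt};4}(3\delta/2).$$

Here $\rho'=\rho=3/5$. Theorem 1(ii), Remark 3 and Table I give the following result.

**Corollary 12.** For binary LRCs with locality $2$, with arbitrary repair groups and arbitrary recovery functions,

$$\tfrac23R_{{\rm opt};4}(3\delta/2)\ \le\ R(\delta,3)\ \le\ \max\big\{\tfrac23R_{{\rm opt};4}(3\delta/2),\ \tfrac35(1-\delta)\big\}.$$

In particular,

$$R(\delta,3)=\tfrac23R_{{\rm opt};4}(3\delta/2)\qquad\text{for }0<\delta\le0.019.$$

On this interval, the binary locality-$2$ problem and the classical quaternary problem have the same answer up to scaling.

The upper bound remains useful beyond the interval. At $\delta=0.04$, Aaltonen's bound [1] gives $R(\delta,3)\le0.584$ for all binary LRCs. The bound of [7], evaluated with [16], is $0.608$ (both values are read from [19, Fig. 2]).
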